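# ON THE CONSISTENCY OF RANK-INVARIANT ESTIMATORS IN MONOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $m$ be non-decreasing in each coordinate on an $N$-dimensional cube, and let it be observed along a fixed sequence of points with independent normal errors of known variance. At a design point, the least squares estimator of $m$ uses only the coordinatewise ranks of the points and ignores their order of arrival. Hanson, Pledger and Wright showed that for $N=1$ and continuous $m$ it is weakly consistent in the interior on every dense design, but need not be strongly consistent.

We prove that no estimator with these two invariances is strongly consistent on all dense designs when $N=1$, and that none is weakly consistent on all of them when $N\ge2$, even for linear $m$. The threshold is $\log n$ observations per rectangle. Given a modulus of continuity at the point of estimation and at least $\lambda\log n$ observations per unit volume, with $\lambda$ large enough, we find exactly the smallest limiting error that an invariant estimator can guarantee. For $N\ge2$ and a Hölder condition at the point, we also show that invariance costs a logarithmic factor in the minimax rate even if a third of the design is a regular lattice.

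*AMS subject classifications.* Primary 62G08; Secondary 62G20, 62C20.

*Key words and phrases.* Isotonic regression, consistency, ranks, invariance, minimax lower bound.

## 1. Summary

Let $Q=[-1,1]^N$. For $t=(t^1,\dots,t^N)$ put $\|t\|=\max_a|t^a|$, and order $Q$ coordinatewise. A *design* is a fixed sequence $t_1,t_2,\dots$ of not necessarily distinct points of $Q$, with $t_1=0$. We wish to estimate $m(0)$ from

$$Y_i=m(t_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

where $m$ is non-decreasing. Unless otherwise stated, the $e_i$ are independent and normal with mean zero and known variance $\sigma^2>0$. Rectangles have sides parallel to the axes, $|J|$ is the volume of $J$, and $N_n(J)=\#\{i\le n:t_i\in J\}$.

The rank vector $\rho_i$ of $t_i$ at time $n$ has coordinates $\rho_i^a=\#\{j\le n:t_j^a\le t_i^a\}$. Call an estimator $T=\{T_n\}$ *invariant* if $T_n$ is a measurable function of $(\rho_1,Y_1)$, the unordered list of the pairs $(\rho_i,Y_i)$ for $2\le i\le n$, and a randomizing variable $V$. The variable $V$ has a fixed law and is independent of the data. Thus $T_n$ is unaffected by increasing changes of scale on the axes and by relabelling the observations at $t_2,\dots,t_n$. The least squares estimator is invariant, as are the block estimators of [2] and [6].

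Hanson, Pledger and Wright [8, Theorem 1] proved that on the line a dense design suffices for weak consistency of least squares. For strong consistency they used Brunk's [1] assumption that every interval receives a positive proportion of the observations, and their Theorem 2 shows that denseness cannot replace it. They noted that least squares also fails on some dense designs in the plane. Our purpose is to determine how much of this can be repaired by a different invariant estimator.

For $\lambda>0$ let $\mathcal D(\lambda)$ be the class of designs such that

$$\liminf_n N_n(J)/\log n\ge\lambda|J|\quad\text{for every rectangle }J\subset Q.\tag{2}$$

These designs are dense. Let $\omega$ be continuous and strictly increasing on $[0,1]$, with $\omega(0)=0$. Let $\mathcal M(\omega)$ be the class of non-decreasing $m$ such that

$$|m(t)-m(0)|\le\omega(\|t\|)\quad\text{for all }t\in Q.\tag{3}$$

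Define $\Delta_s(T)$ to be the infimum of those $\varepsilon>0$ for which

$$P\{|T_n-m(0)|>\varepsilon\text{ infinitely often}\}=0$$

for every design in $\mathcal D(\lambda)$ and every $m\in\mathcal M(\omega)$. Define $\Delta_w(T)$ in the same way from the requirement $P\{|T_n-m(0)|>\varepsilon\}\to0$. Then $\Delta_w\le\Delta_s$. Finally, let $\delta$ be the positive solution of

$$\lambda\int_{[0,1]^N}\bigl(\delta-\omega(\|t\|)\bigr)_+^2\,dt=2\sigma^2.\tag{4}$$

Statements involving $\delta$ are made under the assumption

$$\delta<\omega(1),\tag{5}$$

which holds for all large $\lambda$. If $\omega(x)=Lx$, then

$$\delta=\bigl[(N+1)(N+2)\sigma^2L^N/\lambda\bigr]^{1/(N+2)},$$

and for any given $\lambda$ condition (5) holds when $L$ is large.

Our main result is the following table of minima over all invariant estimators.

| | $N=1$ | $N\ge2$ |
|---|---|---|
| $\min_T\Delta_w(T)$ | $0$ | $\delta/2$ |
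| $\min_T\Delta_s(T)$ | $\delta/2$ | $\delta/2$ |

The zero is due to [8], whose proof at a given design point needs continuity only at that point. The other three entries are Theorems 1 and 3 below. One estimator, depending on neither $\lambda$ nor $\omega$, attains all three.

Section 2 introduces that estimator. Section 3 treats the line, where we also find the exact constant for least squares. Section 4 treats $N\ge2$. It includes a counterexample with linear regression functions, a matching sufficient condition for consistency, and the minimax rate for designs containing a lattice. Section 5 shows that either invariance alone is harmless.

Wright [11] and Smythe [10] extended the consistency theory of least squares in several dimensions under conditions on the design. Fokianos, Leucht and Neumann [6] introduced block estimators, and Deng and Zhang [2] obtained risk bounds for them. Han and Zhang [7] proved their pointwise convergence at the rate $n^{-1/(N+2)}$, with no logarithm, for balanced lattices and regular random designs when the partial derivatives are positive. Rank-based rules for identically distributed design points are classical; see [3]. Larsen, Pabbaraju and Shetty [9] study a related effect in classification, where correctly labelled points added after inspection of a random sample can do harm. We know of no earlier lower bound covering all invariant estimators in (1).

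Our upper bound adapts the one-sided kernel confidence bounds of Dümbgen [4], and our lower bounds use a standard lemma on averages of likelihood ratios, as in [5]. The principal new ingredient is the construction of the designs, especially in Lemma 3.

## 2. Preliminaries

Write $\operatorname{Av}_n(S)$ for the average of the $Y_i$ with $i\le n$ and $t_i\in S$. The least squares estimator is

$$\hat m_n(0)=\max_{U\ni0}\ \min_{K\ni0}\operatorname{Av}_n(U\cap K),\tag{6}$$

where $U$ ranges over upper sets and $K$ over lower sets; see [8, (2)].

We now define the estimator $T^*$. A *weight function* at time $n$ is a function $\psi=\sum_{l=1}^r1_{[0,v_l]}$, where $r\ge1$, each $v_l$ is one of $t_1,\dots,t_n$, and $0\le v_l\le v_r$. Put $j=N_n([0,v_r])$ and

$$p_n(r,j)=\log n+2\log\log(3n)+(r+1)\log(2j).$$

Taking the infimum over all such $r,v_1,\dots,v_r$, set

$$\overline T_n=\inf\frac{\sum_{i\le n}\psi(t_i)Y_i+\sigma\bigl[2p_n(r,j)\sum_{i\le n}\psi(t_i)^2\bigr]^{1/2}}{\sum_{i\le n}\psi(t_i)}.\tag{7}$$

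Let $-\underline T_n$ be the same statistic computed from the pairs $(-t_i,-Y_i)$, and let $T_n^*=(\overline T_n+\underline T_n)/2$. This estimator is invariant.

**LEMMA 1.** *For every $N\ge1$, under (5), $\Delta_s(T^*)\le\delta/2$.*

**PROOF.** We may take $m(0)=0$. Fix $c$ with $\delta<c<\omega(1)$. It suffices to show that almost surely

$$0\le\overline T_n\le c\quad\text{for all large }n.\tag{8}$$

Indeed, reflection then gives $-c\le\underline T_n\le0$, so that $|T_n^*|\le c/2$.

Fix $u$, $r$ and $j$, and consider the weight functions having these values of $r,j$ and having $v_r=t_u$, at any time $n\ge u$. Their non-zero weights fall on the first $j$ terms of the design that lie in $[0,t_u]$. The points $v_1,\dots,v_{r-1}$ are among those terms. Hence at most $j^{r-1}$ different weight vectors occur, over all $n$. For each of them the inequality

$$\sum\psi(t_i)e_i\ge-\sigma\Bigl[2p_u(r,j)\sum\psi(t_i)^2\Bigr]^{1/2}\tag{9}$$

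fails with probability at most $e^{-p_u(r,j)}$. Moreover,

$$\sum_{u,r,j}j^{r-1}e^{-p_u(r,j)}=\sum_u\frac1{u\log^2(3u)}\sum_r2^{-r-1}\sum_jj^{-2}<\infty.$$

So almost surely (9) fails in only finitely many cases. Since $p_n(r,j)$ increases to infinity with $n$, for all large $n$ it holds in every case with $p_n$ in place of $p_u$. As $m\ge0$ on the support of each $\psi$, this proves the first inequality in (8).

For the second, fix $r$ and let $b_l=\omega^{-1}(lc/(r+1))$ for $0\le l\le r$. For $1\le l\le r$ choose a design point $v_l$ with all its coordinates in $(b_{l-1},b_l)$. The function $\varphi=c\psi/(r+1)$ then satisfies $\varphi(t)\le(c-\omega(\|t\|))_+$. Since $c>\delta$, we can take $r$ so large, and $v_l$ so near $(b_l,\dots,b_l)$, that $\lambda\int\varphi^2>2\sigma^2$.

Put $B_n=\sum_{i\le n}\varphi(t_i)^2$. As $\varphi^2$ is a positive combination of indicators of rectangles, (2) gives $\liminf B_n/\log n>2\sigma^2$. Also $B_n\ge c^2j/(r+1)^2$, so $\log(2j)=o(B_n)$. Hence for some $\theta<1$ we have $2\sigma^2p_n(r,j)\le\theta^2B_n$ for all large $n$.

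On the support of $\varphi$ we have $m\le c-\varphi$. By the strong law, $\sum_{i\le n}\varphi(t_i)e_i=o(B_n)$ almost surely. The ratio in (7) is unchanged if $\psi$ is replaced by $\varphi$, and its numerator is then at most

$$c\sum_{i\le n}\varphi(t_i)-B_n+o(B_n)+\theta B_n.$$

This proves (8). ∎

The next lemma is standard; compare [5]. Let $\Phi$ be the distribution function of a standard normal variable $Z$.

**LEMMA 2.** *For each $0<\theta<1$ there are numbers $\varepsilon_W$, tending to zero as $W\to\infty$, with the following property. If $\Lambda_1,\dots,\Lambda_W$ are independent copies of $\Lambda=\exp(wZ-w^2/2)$, where $0\le w\le(2\theta\log W)^{1/2}$, then*

$$E\Bigl|W^{-1}\sum_j\Lambda_j-1\Bigr|\le\varepsilon_W.$$

**PROOF.** Let $x=(\log W)^{1/4}$ and $\Lambda'=\Lambda1\{Z\le w+x\}$. Then $E(\Lambda-\Lambda')=\Phi(-x)$ and $E\Lambda'^2\le\exp(w^2/2+wx)$. The expectation in question is therefore at most

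$$2\Phi(-x)+\bigl[W^{\theta-1}\exp\{x(2\log W)^{1/2}\}\bigr]^{1/2},$$

which tends to zero. ∎

Suppose the mean of a normal vector with covariance $\sigma^2I$ is shifted by a vector $h$ of Euclidean length $|h|$. Under the unshifted law, the likelihood ratio is distributed as $\Lambda$ with $w=|h|/\sigma$. It involves only the coordinates at which $h\ne0$.

Each lower bound compares two laws $P_0,P_1$ under which $m(0)$ equals $0$ and $c$, respectively. The minimum of the two densities of $Y_1$ has integral

$$\pi(c)=2\Phi(-c/2\sigma)>0.$$

Consequently, for non-negative functions $f_0,f_1$,

$$f_0+f_1\ge x\ \text{ everywhere}\quad\text{implies}\quad E_0f_0(Y_1,V)+E_1f_1(Y_1,V)\ge x\,\pi(c).\tag{10}$$

Note that $\pi(c)$ is the least sum of error probabilities of a test based on $Y_1$ alone.

## 3. The case $N=1$

As an example, let $t$ be the hardness of a specimen and $m(t)$ its expected resistance to wear. Scratch tests order the specimens without assigning them numerical values. If the results are kept in an undated register, every estimator that can be computed from the register is invariant.

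**THEOREM 1.** *Let $N=1$, assume (5), and let $0<c<\delta$. There are two designs in $\mathcal D(\lambda)$, each the reflection of the other, and continuous functions $m_0,m_1\in\mathcal M(\omega)$ with $m_0(0)=0$ and $m_1(0)=c$, such that every invariant estimator satisfies*

$$P_0\{T_n\ge c/2\text{ infinitely often}\}+P_1\{T_n<c/2\text{ infinitely often}\}\ge\pi(c).\tag{11}$$

*Here $P_\ell$ refers to design $\ell$ and the function $m_\ell$. Consequently the minimum of $\Delta_s(T)$ over invariant estimators is $\delta/2$.*

**THEOREM 2.** *Let $N=1$ and assume (5). Then $\Delta_s(\hat m)=\gamma$, where $\gamma$ is the positive solution of*

$$2\lambda\gamma\int_0^1(\gamma-\omega(x))_+\,dx=\sigma^2.\tag{12}$$

*Moreover, $\delta/2<\gamma<\delta$.*

For $\omega(x)=Lx$ the two constants are

$$\gamma=(\sigma^2L/\lambda)^{1/3}\qquad\text{and}\qquad\delta/2=(3\sigma^2L/4\lambda)^{1/3}.$$

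In this case the best invariant estimator does with $\lambda$ exactly what least squares does with $4\lambda/3$.

**PROOF OF THEOREM 1.** Put $b=\omega^{-1}(c)$ and

$$m_0(t)=\min\{c,\omega(t_+)\},\qquad m_1(t)=c-m_0(-t).$$

Let $z_1,z_2,\dots$ be distinct and equidistributed in $(0,1)$, and let $i_k=k+\lceil e^{k/\lambda}\rceil$.

Design 0 starts at the origin and grows in steps $i=1,2,\dots$, each adding one negative and one positive point. At step $i_k$ add $-z_k$ and $z_k$. At any other step add a point of $(b,1)$ and a negative point nearer to zero than all earlier negative points. Choose these so that all terms of the design are distinct. Design 1 is the reflection of design 0.

If exactly $k$ of the pairs $\pm z_u$ have been added by time $n$, then $\log n\le k/\lambda+O(1)$, and a given interval $J$ contains $k|J|+o(k)$ of these points. So both designs are in $\mathcal D(\lambda)$.

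By *stage $k$* we mean the times at which the steps $i_k+jk$ are completed, for

$$j=1,\dots,W,\qquad W=\lfloor(i_{k+1}-i_k-1)/k\rfloor.$$

Note that $\log W\sim k/\lambda$. At such a time let $Y^-$ and $Y^+$ list the responses at the negative and positive points, in order of increasing distance from zero. The origin has the same rank in both designs. Hence $T_n$ is the same function of $(Y^-,Y^+,Y_1,V)$ in both.

Let $h$ list the numbers $c-\omega(z_u)$ for which $u\le k$ and $z_u<b$, in order of increasing $z_u$, followed by zeros. The mean of $(Y^-,Y^+)$ is

$$(0,\ c\mathbf 1-h)\ \text{ under }P_0,\qquad(h,\ c\mathbf 1)\ \text{ under }P_1.$$

At the $j$th time of the stage, let $H_j$ be the normal law with covariance $\sigma^2I$ and the hybrid mean $(h,\ c\mathbf 1-h)$.

The likelihood ratio $\Lambda_j$ of $H_j$ with respect to the $P_0$-law of $(Y^-,Y^+)$ involves only the first $k$ entries of $Y^-$. These were observed during the last $k$ steps. Thus $\Lambda_1,\dots,\Lambda_W$ are independent under $P_0$. Since $|h|^2\sim k\int_0^1(c-\omega)_+^2$ and $c<\delta$, Lemma 2 applies for large $k$, with a fixed $\theta<1$.

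Condition on $(Y_1,V)$, and let $F_j$ be the event that $T_n\ge c/2$ at the $j$th time. Then

$$W^{-1}\sum_jH_j(F_j)=E_0\Bigl[W^{-1}\sum_j\Lambda_j1_{F_j}\Bigr]\le P_0\Bigl(\bigcup_jF_j\Bigr)+\varepsilon_W.$$

The likelihood ratios with respect to $P_1$ involve only the first $k$ entries of $Y^+$, and in design 1 these are the new ones. Hence also

$$W^{-1}\sum_jH_j(F_j^c)\le P_1\Bigl(\bigcup_jF_j^c\Bigr)+\varepsilon_W.$$

The two left sides add to one. By (10), unconditionally,

$$P_0\Bigl(\bigcup_jF_j\Bigr)+P_1\Bigl(\bigcup_jF_j^c\Bigr)\ge(1-2\varepsilon_W)\pi(c).$$

Letting $k\to\infty$ gives (11). Thus $\Delta_s(T)\ge c/2$ for every $c<\delta$, and Lemma 1 completes the proof. ∎

**PROOF OF THEOREM 2.** We have

$$2\delta(\delta/2-\omega)_+\le(\delta-\omega)_+^2\le\delta(\delta-\omega)_+,$$

and the first inequality is strict on an interval. Integrating and comparing (4) with (12) gives $\delta/2<\gamma<\delta$.

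We use the exponential martingale bound

$$P\Bigl\{\sup_j\sum_{i\le j}(e_i-\varepsilon)>y\Bigr\}\le e^{-2\varepsilon y/\sigma^2}\qquad(\varepsilon,y>0).\tag{13}$$

It holds for any fixed ordering of the errors, and also for their negatives.

For the upper bound take $m(0)=0$ and $\gamma<\varepsilon<\omega(1)$. Choose $v>0$ and $K$ so that $\omega(v)<\varepsilon$ and

$$\frac{\sigma^2}{2\varepsilon}<K<\lambda\int_0^v(\varepsilon-\omega).$$

All sums below are over $i\le n$. By (13) and the Borel–Cantelli lemma, almost surely for large $n$,

$$\max_{u\le0}\sum_{t_i\in[u,0]}(Y_i-\varepsilon)\le K\log n.$$

Let $A_n=\sum_{t_i\in(0,v]}(\varepsilon-\omega(t_i))$. Then $A_n\ge(\varepsilon-\omega(v))N_n((0,v])$, and (2) gives $\liminf A_n/\log n>K$. By the strong law, almost surely for large $n$,

$$\sum_{t_i\in(0,v]}(Y_i-\varepsilon)\le-A_n+o(A_n)<-K\log n.$$

Hence $\hat m_n(0)\le\max_{u\le0}\operatorname{Av}_n([u,v])<\varepsilon$ eventually. By reflection, $\Delta_s(\hat m)\le\gamma$.

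For the lower bound let $0<\varepsilon<c<\gamma$, and use design 0 and $m_0$ from the preceding proof. At stage $k$ let $A$ be the sum of the entries of $h$, so that $A\sim k\int_0^1(c-\omega)_+$. Put $\kappa=\lceil A/c\rceil\le k$.

At each of the $W$ times, consider the event that the first $\kappa$ entries of $Y^-$ have sum at least $2c\kappa$. These events are independent, and each has probability $\exp\{-(1+o(1))2cA/\sigma^2\}$. Since $c<\gamma$ and $\log W\sim k/\lambda$, at least one of them occurs with probability tending to one.

The first time at which one occurs is independent of the responses at non-negative points. At that time let $u$ be the $\kappa$th negative point from zero. For every $v\ge0$,

$$\sum_{t_i\in[u,v]}(Y_i-\varepsilon)\ge(2c-\varepsilon)\kappa-A-c+\sum_{t_i\in[0,v]}(e_i+c-\varepsilon).$$

The non-random part is at least $(c-\varepsilon)\kappa-c$, which tends to infinity. By (13), with probability tending to one the right side is non-negative for all $v$, and then $\hat m_n(0)\ge\varepsilon$. Thus $\hat m_n(0)\ge\varepsilon$ infinitely often, almost surely. Let $\varepsilon$ increase to $\gamma$. ∎

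## 4. The case $N\ge2$

Suppose now that the specimens in the register of Section 3 are ranked both by hardness and by fineness of grain, and that resistance increases with each. On the line, the ranks tell us which observations are nearest to a given one on either side. In the plane they do not, because a distance along one axis cannot be compared with a distance along the other. The next two theorems show that the responses cannot in general supply the missing comparison.

**THEOREM 3.** *Let $N\ge2$ and assume (5). Over invariant estimators,*

$$\min_T\Delta_w(T)=\min_T\Delta_s(T)=\delta/2.$$

The functions used for the lower bound in Theorem 3 have discontinuities away from the origin, as (3) permits. The failure of consistency does not depend on this.

**THEOREM 4.** *Let $N\ge2$, $\lambda>0$ and $c>0$, with $2^N\lambda c^2<12\sigma^2$. Put*

$$m_0(t)=c(t^1+t^2),\qquad m_1(t)=m_0(t)+c.$$

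*For every invariant estimator $T$ there are two designs in $\mathcal D(\lambda)$ such that, with $P_\ell$ referring to design $\ell$ and $m_\ell$,*

$$\limsup_n\bigl[P_0\{T_n\ge c/2\}+P_1\{T_n<c/2\}\bigr]\ge\pi(c).\tag{14}$$

These two functions differ by $c$ everywhere. Yet along a subsequence of sample sizes, the estimator distinguishes them no better than the single observation $Y_1$ does.

Theorems 1 and 4 show that no finite $\lambda$ in (2) ensures strong consistency, nor even weak consistency when $N\ge2$. Any faster growth is sufficient, under a moment condition weaker than that of [8]. For $n\ge2$ and a possibly degenerate rectangle $J$ with $j=N_n(J)\ge1$, put $M=(j/\log n)^{1/4}$. Let $\operatorname{Av}_n^*(J)$ be the average of the responses in $J$ after each has been clipped to $[-M,M]$. Set $\operatorname{Av}_n^*(J)=0$ if $j=0$. Define

$$\tilde m_n(t)=\max_{u\le t}\ \min_{v\ge t}\operatorname{Av}_n^*([u,v]),\qquad u,v\in Q.\tag{15}$$

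This is a truncated form of the block estimator of [6]. It is non-decreasing in $t$, and $\tilde m_n(0)$ is invariant.

**THEOREM 5.** *Let $N\ge1$ and let $m$ be continuous and non-decreasing on $Q$. In place of normality, suppose that the errors are independent, have mean zero, and are uniformly integrable. If $N_n(J)/\log n\to\infty$ for every rectangle $J\subset Q$ of positive volume, then for every $0<b<1$,*

$$\sup_{\|t\|\le b}|\tilde m_n(t)-m(t)|\to0\quad\text{almost surely}.$$

The last theorem concerns rates. For even $\nu$ let $G=\{\pm1/\nu,\pm3/\nu,\dots,\pm(\nu-1)/\nu\}^N$, a lattice of $k=\nu^N$ points. Let $R(n,k)$ be the infimum over invariant $T_n$ of the supremum of $E|T_n-m(0)|$. The supremum is over $m\in\mathcal M(\omega)$ and over all designs whose first $n$ terms include $G$.

**THEOREM 6.** *Let $N\ge2$ and $\omega(x)=x^\alpha$, with $\alpha>0$. There are constants $C$ and $n_0$, depending only on $N,\alpha,\sigma$, such that for $n\ge n_0$ and $\log n\le k\le n/3$,*

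$$C^{-1}\Bigl(\frac{\log n}k\Bigr)^{\alpha/(2\alpha+N)}\le R(n,k)\le C\Bigl(\frac{\log n}k\Bigr)^{\alpha/(2\alpha+N)}.$$

*The block estimator attains the upper bound.*

By contrast, the average of the responses in a cube of side $2k^{-1/(2\alpha+N)}$ centered at the origin has risk $O(k^{-\alpha/(2\alpha+N)})$ on all these designs. The logarithm is therefore due to invariance alone.

The lower bounds come from one construction. We arrange many copies of each of two point sets in a single pattern of ranks. Any one copy can be given its original coordinates by squeezing the others toward the corners of certain cells. The regression functions are chosen so that, in the limit, the means on a squeezed copy do not depend on which other copy is the original.

Given numbers $0=\beta_0<\beta_1<\cdots$, for $q\ge1$ call $(\beta_{q-1},\beta_q)$ *zone $q$* and its reflection *zone $-q$*. A point is *regular* if each of its coordinates lies in a zone. A regular point is *central* if some coordinate lies in zone $1$ or $-1$. We use two pairs of functions. In each, $m_0(0)=0$, $m_1(0)=c$, and

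$$m_\ell=g_\ell+h_\ell\quad\text{at regular points},\qquad\ell=0,1,\tag{16}$$

where $g_\ell$ depends only on the zones of the coordinates and $h_\ell$ vanishes at non-central points.

**(A)** Let $0<c<\omega(1)$ and $\beta_1=b=\omega^{-1}(c)$, and let $\beta_q$ increase strictly to $1$. Define

$$q^+(t)=\min\{q\ge0:\max_at^a\le\beta_q\},\qquad q^-(t)=q^+(-t),$$

with $\min\emptyset=\infty$. Put

$$m_0(t)=\min\{c,\omega(\max_a(t^a)_+)\}\,1\{q^+(t)>q^-(t)\},\qquad m_1(t)=c-m_0(-t).$$

Both factors of $m_0$ are non-negative and non-decreasing, so $m_0,m_1\in\mathcal M(\omega)$. With $C_0=(0,b)^N$ and $C_1=-C_0$, equation (16) holds for

$$g_\ell(t)=c\,1\{q^+(t)+\ell>q^-(t)\},\qquad h_\ell(t)=(2\ell-1)\bigl(c-\omega(\|t\|)\bigr)1_{C_\ell}(t).$$

**(B)** Let $c>0$ and $\beta_1=1$, so that there are only two zones. Put

$$m_\ell(t)=c(t^1+t^2+\ell),\qquad g_\ell(t)=c\bigl(1\{t^1>0\}+1\{t^2>0\}-1+\ell\bigr),$$

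and $h_\ell=m_\ell-g_\ell$. Then $\int_Qh_\ell^2=2^Nc^2/6$.

**LEMMA 3.** *Let $N\ge2$, take pair (A) or (B), and let $0<\theta<1$ and $W\ge2$. Let $D_0,D_1$ be finite lists of regular points with*

$$\sum_{d\in D_\ell}h_\ell(d)^2\le2\theta\sigma^2\log W,\qquad\ell=0,1.\tag{17}$$

*Suppose that together the lists have $n'$ central and $n''$ non-central terms, and put $n=1+Wn'+n''$. For every invariant $T_n$ there are two designs of length $n$, design $\ell$ consisting of the origin, then $D_\ell$, then further regular points, such that*

$$P_0\{T_n\ge c/2\}+P_1\{T_n<c/2\}\ge(1-\varepsilon_W-2/W)\,\pi(c).\tag{18}$$

**PROOF.** We first specify the ranks. Give each central term $d$ of $D_\ell$ the $W$ labels $(\ell,j,d)$, $1\le j\le W$. Give each non-central term the one label $(\ell,0,d)$. Repeated terms are treated separately, so there are $n-1$ labels.

Write $j_1=j$ and $j_a=-j$ for $a\ge2$. If $d^a$ is in zone $q$, the *key* of the label $(\ell,j,d)$ on axis $a$ is

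$$(q,\ell,j_a,d^a)\ \text{ if }|q|=1,\qquad(q,\ell,0,d^a)\ \text{ if }|q|\ge2.\tag{19}$$

The origin has key $(0,0,0,0)$. Order the keys on each axis lexicographically.

Next, for each $\ell^*\in\{0,1\}$ and $1\le j^*\le W$, we define a *placement*. It assigns coordinates to the keys of each axis in a strictly increasing way, with the origin at zero. Compare the two middle entries of a key with $(\ell^*,j_a^*)$ if $|q|=1$, and with $(\ell^*,0)$ if $|q|\ge2$.

- If they are equal, assign the coordinate $d^a$.
- If they are smaller, assign a coordinate just inside the left end of zone $q$.
- If they are larger, assign a coordinate just inside the right end of zone $q$.

For pair (A) make one change. When $\ell^*=0$, the keys with $q>0$ and $\ell=1$ are the last keys of their zone; put them just beyond its right end. When $\ell^*=1$, the keys with $q<0$ and $\ell=0$ are the first keys of their zone; put them just beyond its left end.

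There are finitely many keys, and no $d^a$ is the end of a zone. So for every small $\eta>0$ the assignment can be made strictly increasing, with all points regular and each displaced coordinate within $\eta$ of the specified end. The labels $(\ell^*,j^*,d)$ and $(\ell^*,0,d)$ are placed at $d$. Thus the placement contains $D_{\ell^*}$ and can be listed as the lemma requires.

Each label, and the origin, has the same rank vector in all $2W$ placements. Hence in all of them $T_n$ is the same function of $Y_1$, $V$ and the vector $X$ of responses indexed by the labels.

Use the regression function $m_{\ell^*}$ with placement $(\ell^*,j^*)$. We claim that, as $\eta\to0$, the mean response at the label $(\ell,j,d)$ tends to

$$g_\ell(d)+h_\ell(d)\,1\{(\ell,j)=(\ell^*,j^*)\}.\tag{20}$$

For the labels $(\ell^*,j^*,d)$ and $(\ell^*,0,d)$ this is (16). Consider any other label.

For pair (B), its coordinate $a$ tends to $1\{d^a>0\}-1$ if sent left and to $1\{d^a>0\}$ if sent right. Of the first two coordinates, both are sent right if $\ell>\ell^*$, and neither if $\ell<\ell^*$. If $\ell=\ell^*$, exactly one is sent right, because $j_1=-j_2$. In every case the number sent right is $1+\ell-\ell^*$. The mean therefore tends to

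$$c\bigl[1\{d^1>0\}+1\{d^2>0\}-2+(1+\ell-\ell^*)+\ell^*\bigr]=g_\ell(d).$$

For pair (A), let $t$ be the position of the label. There are three cases.

(i) Suppose $\ell=\ell^*$. No coordinate changes zone, so $g_\ell(t)=g_\ell(d)$. If $d\notin C_\ell$, then $t\notin C_\ell$ and $h_\ell(t)=0$. If $d\in C_\ell$, the first two coordinates are sent to opposite ends of their zone. Then $\|t\|\to b$, and so $h_\ell(t)\to0$.

(ii) Suppose $\ell^*=0$ and $\ell=1$. Negative coordinates keep their zones and positive coordinates move up one zone. If $d$ has a positive coordinate, then $q^+(t)=q^+(d)+1\ge2$ and $q^-(t)=q^-(d)$. Hence $m_0(t)=g_0(t)=g_1(d)$. If $d$ has no positive coordinate, then $m_0(t)=0=g_1(d)$.

(iii) Suppose $\ell^*=1$ and $\ell=0$. If $d$ has a negative coordinate, then $q^-(t)=q^-(d)+1\ge2$ and $q^+(t)=q^+(d)$. Hence $m_1(t)=g_1(t)=g_0(d)$. If $d$ has no negative coordinate, then $m_1(t)=c=g_0(d)$.

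This proves (20). Take $\eta$ so small that in every placement the law of $X$ is within total variation distance $1/W$ of the normal law with mean (20) and covariance $\sigma^2I$.

Let $H$ be the normal law with that covariance and with mean $g_\ell(d)$ at each label $(\ell,j,d)$. It depends on neither $\ell^*$ nor $j^*$. For fixed $\ell^*$, the $W$ vectors (20) differ from the mean of $H$ by vectors with disjoint supports. These have a common squared length, which is bounded in (17). The corresponding likelihood ratios are thus independent under $H$, and Lemma 2 applies.

It follows that if $j^*$ is chosen uniformly at random, the law of $X$ is within total variation distance $\varepsilon_W/2+1/W$ of $H$, for both values of $\ell^*$. For any fixed value of $(Y_1,V)$, the two error probabilities, averaged over $j^*$, therefore add to at least $1-\varepsilon_W-2/W$. Apply (10). Then, for each $\ell^*$, select a $j^*$ whose unconditional error probability is at least the average. ∎

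**LEMMA 4.** *Let $N\ge2$ and take pair (A) or (B). If $\lambda\int_Qh_\ell^2<2\sigma^2$ for $\ell=0,1$, then for every invariant $T$ there are two designs in $\mathcal D(\lambda)$ satisfying (14).*

**PROOF.** Choose $\theta<1$ with $\lambda\int h_\ell^2<2\theta\sigma^2$, and put $\mu=2^N\lambda$. Let $z_1,z_2,\dots$ be regular points equidistributed in $Q$. We build the two designs together in stages. Initially both consist of the origin, and $n_0=1$, $k_0=0$.

At the start of stage $s$ both have length $n_{s-1}$. Append $z_{k_{s-1}+1},\dots,z_k$ to each, where $k$ is to be chosen. Let $D_\ell$ be the resulting design $\ell$ without its origin, and let $W=\lfloor e^{k/\mu}\rfloor$. Since $h_\ell^2$ is Riemann integrable, as $k\to\infty$,

$$\sum_{d\in D_\ell}h_\ell(d)^2\sim k2^{-N}\int_Qh_\ell^2\sim\lambda\log W\int_Qh_\ell^2.$$

So (17) holds for large $k$. Lemma 3 extends the designs to a common length $n_s\le1+2W(n_{s-1}+k)$ at which (18) holds. Choose $k=k_s>\max\{k_{s-1},\mu\}$ so large that also

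$$\mu\log n_s\le(1+1/s)k_s.$$

Since $W\to\infty$ with $s$, the infinite designs satisfy (14).

It remains to check (2). Let $K(n)$ be the number of points $z_u$ appended by time $n$. From the time $z_{k_s}$ is appended until the time $z_{k_{s+1}}$ is appended, we have

$$\mu\log n\le(1+1/s)K(n).$$

This is immediate for $n\le n_s$. For $n=n_s+i$ it follows from $K(n)=k_s+i$ and $\mu\log n\le\mu\log n_s+i$, the latter because $n_s\ge\mu$. Finally, equidistribution gives $N_n(J)\ge(2^{-N}|J|-o(1))K(n)$, and (2) follows. ∎

**PROOF OF THEOREMS 3 AND 4.** For pair (A) with $c<\delta$, the hypothesis of Lemma 4 follows from (4). Hence $\Delta_w(T)\ge c/2$ for every invariant $T$ and every $c<\delta$. Together with Lemma 1 and $\Delta_w\le\Delta_s$, this proves Theorem 3. For pair (B), the hypothesis of Lemma 4 is $2^N\lambda c^2<12\sigma^2$, which gives Theorem 4. ∎

**PROOF OF THEOREM 5.** Rectangles cut out at most $n^{2N}$ non-empty subsets of the first $n$ observations. For each subset, with $j$ and $M$ as defined before (15), Hoeffding's inequality gives

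$$P\bigl\{|\operatorname{Av}_n^*(J)-E\operatorname{Av}_n^*(J)|>2(N+1)^{1/2}/M\bigr\}\le2n^{-2N-2}.$$

Hence almost surely, for all large $n$ and all $J$ with $N_n(J)\ge1$,

$$\Bigl|\operatorname{Av}_n^*(J)-j^{-1}\sum_{i\le n,\ t_i\in J}m(t_i)\Bigr|\le\frac{2(N+1)^{1/2}}M+\sup_iE\bigl[|Y_i|1\{|Y_i|>M\}\bigr].\tag{21}$$

The right side tends to zero as $M\to\infty$, since $m$ is bounded and the errors are uniformly integrable.

Fix $0<\eta<1-b$. Every cube of side $\eta$ in $Q$ contains a member of one fixed finite family of rectangles of positive volume. So $M\to\infty$ uniformly over the rectangles $[u,t+\eta\mathbf 1]$ and $[t-\eta\mathbf 1,v]$ with $u\le t\le v$ and $\|t\|\le b$. By (15), (21) and monotonicity, almost surely and uniformly in such $t$,

$$m(t-\eta\mathbf 1)-o(1)\le\tilde m_n(t)\le m(t+\eta\mathbf 1)+o(1).$$

The uniform continuity of $m$ completes the proof. ∎

**PROOF OF THEOREM 6.** Put $\tau=1/(2\alpha+N)$. For $0<b\le1$ the number of lattice coordinates in $(0,b]$ is $\lfloor(b\nu+1)/2\rfloor$. This is at most $b\nu$, and it is at least $b\nu/3$ when $b\nu\ge1$.

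For the lower bound let $\kappa=\min\{1/2,\sigma^2\tau/2\}$, and choose $b$, not a lattice coordinate, with

$$\tfrac12\kappa\log n\le kb^{2\alpha+N}\le\kappa\log n.$$

Then $b<1$. Use pair (A) with $c=b^\alpha$, choosing the other $\beta_q$ so that all points of $G$ are regular. Let $D_0=D_1=G$ and $W=\lfloor n/(16Nbk)\rfloor$.

Since $bk\le k^{1-\tau}(\log n)^\tau$, we have $n/(bk)\ge(n/\log n)^\tau$. Hence $\log W\ge(\tau/2)\log n$ for large $n$, uniformly in $k$. Therefore

$$\sum_{d\in G}h_\ell(d)^2\le c^2b^Nk\le\kappa\log n\le\sigma^2\log W,$$

which is (17) with $\theta=1/2$.

The lattice has at most $2Nbk$ central points. So the length of the designs in Lemma 3 is at most $1+2k+4NbkW$, and this is at most $n$ when $n\ge12$. Add non-central regular points to $D_0$ until the length is exactly $n$; this leaves (17) unchanged. For large $n$, one of the two probabilities in (18) is at least $\pi(1)/4$. Thus $R(n,k)\ge b^\alpha\pi(1)/8$, as required.

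For the upper bound let $T_n=\max_{u\le0}\min_{v\ge0}\operatorname{Av}_n([u,v])$, and now take $b=(\log n/k)^\tau$. Then $b\le1$ and $b\nu\ge1$. Writing $\bar e(J)$ for the average error in $J$, we have

$$T_n-m(0)\le b^\alpha+\max_{u\le0}|\bar e([u,b\mathbf 1])|.\tag{22}$$

The maximum is over at most $n^N$ centered normal variables, each with variance at most $3^N\sigma^2/(kb^N)$. Its expectation is at most

$$\sigma\bigl[2\cdot3^N\log(2n^N)/(kb^N)\bigr]^{1/2}=O(b^\alpha).$$

Taking $u=-b\mathbf 1$ and maximizing over $v$ bounds $m(0)-T_n$ in the same way. ∎

When $N=1$, the averages in (22) form a reversed martingale, and Doob's inequality removes the logarithm. So Theorem 6, like Theorem 3, requires $N\ge2$.

## 5. Concluding remarks

Both invariances are needed for the lower bounds. Let the design be dense and let $m$ be continuous at the origin. Let $J_1,J_2,\dots$ be rectangles of positive volume that contain the origin and shrink to it. Estimate $m(0)$ by $\operatorname{Av}_n(J_l)$, where $l\le n$ is the largest index with $N_n(J_l)\ge l^4$. This index tends to infinity. By the Hájek–Rényi inequality, the probability that the average of the first $j$ errors in $J_l$ exceeds $1/l$ in absolute value for some $j\ge l^4$ is at most $2\sigma^2/l^2$. So the estimator is strongly consistent.

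With $J_l=[0,1/l]^N$, this estimator uses the coordinates but ignores the order of arrival. Alternatively, take $J_l=[0,v_l]$, where $v_l^a$ is the least positive $a$th coordinate among $t_1,\dots,t_l$, or $1$ if there is none. The estimator then uses only the ranks and the order of arrival. Thus any two of symmetry in the observations, invariance under changes of scale, and strong consistency on all dense designs can be had together, but not all three.

Several questions remain. Theorems 3 and 6 impose a modulus of continuity only at the origin. For monotone functions satisfying a Lipschitz condition throughout $Q$, Theorem 4 shows that weak consistency still fails, but we do not know the exact limiting error or the rate corresponding to Theorem 6. We have also not determined the sharp constant in Theorem 6, or the analogue of (4) for non-normal errors.
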